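# A sharp onset of chaos in the many-body random matrix transition ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L$ Haar random subsystems of dimension $N$, coupled by a diagonal matrix of independent random phases with standard deviation $\sigma\epsilon$ and finite moments. The spectral statistics of this ensemble have been conjectured to depend only on $\Gamma=\sigma\epsilon N^{L/2}$, also for many subsystems. We take $L\to\infty$ with $\Gamma=e^{\gamma L/N}$, for $\gamma$ in a bounded range and fixed, sufficiently large $N$. We prove that there is a sharp transition at an exponent $\gamma_N>0$, given by an average over one subsystem. Below it the levels are Poissonian and the non-interacting eigenstates survive for any fixed number of Heisenberg times. Above it the levels follow the sine process, these states decay, and the time-averaged spectral form factor has the random matrix ramp and plateau. As $N\to\infty$, $\gamma_N\to13/8-\sqrt2$. Single-parameter scaling thus fails in the thermodynamic limit, and chaos requires an exponentially stronger interaction than it predicts.

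## I. Introduction

Random matrix level statistics are the standard signature of quantum chaos [1]. A collection of non-interacting chaotic subsystems does not show them, and one would like to know how strong an interaction is needed to produce them. The random matrix transition ensemble (RMTE) was introduced to answer this question for two subsystems [2].

Fritzsch and Kieler [3] extended it to $L$ subsystems of dimension $N$. They computed the spectral form factor at fixed time for $N\to\infty$ and extrapolated the result to later times. With time $\tau$ and form factor $\kappa$ measured in units of the Heisenberg time, their formula reads

$$\kappa(\tau)=e^{-\Gamma^2\tau}+\big(1-e^{-\Gamma^2\tau}\big)\min\{\tau,1\},\qquad \Gamma=\sigma\epsilon N^{L/2}.\tag{1}$$

It describes a crossover at $\Gamma\sim1$. They tested it for $L\le4$, expected it to hold for large $L$ provided $N$ is large, and asked for exact results at finite $N$ in the many-body setting.

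In this work we locate the onset of chaos for $L\to\infty$ at fixed, sufficiently large $N$. It is a sharp transition at $\Gamma=e^{\gamma_NL/N}$, and we determine the full local statistics on both sides, for $N\ln\Gamma/L$ in a bounded range. The reason for the discrepancy with Eq. (1) is that the variance of a matrix element of the interaction is a product of $L$ random factors. The parameter $\Gamma$ measures the mean of these variances. Resonances are instead governed by the norm of the matrix of their square roots, which is exponentially smaller.

Earlier work on coupled subsystems includes Poisson limits without interaction [4], a field theory [5], and a semiclassical theory [6]. Closest to our mechanism are the heuristic and numerical studies of the log-normal and Lévy Rosenzweig–Porter models [7,8], where localization is decided by the first absolute moment of independent matrix elements. See Ref. [9] for resonance counting in weakly perturbed integrable systems.

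Exact results on the Rosenzweig–Porter model [10–13] concern perturbations with a flat variance profile. Delocalization by rare resonances has been proved on trees [14]. Bulk universality is known for Lévy matrices [15] and, recently, for random regular graphs of fixed degree and certain weakly disordered Anderson models [16]. These results do not locate the transition in the RMTE. Here the variances vary over exponentially many scales and are correlated, and the $N^L$ unperturbed levels depend on only $NL$ parameters.

The paper is organized as follows. Section II states the theorem, and Sec. III describes the statistics of the interaction. Section IV reduces the problem to an effective Hermitian model. We treat the Poisson phase in Sec. V, prove delocalization above the threshold in Sec. VI, and deduce random matrix statistics in Sec. VII. Section VIII concludes. Two longer calculations are given in the appendices.

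## II. Random Matrix Transition Ensemble

Let $M=N^L$. The Floquet operator of the extended RMTE is

$$\mathcal U=\operatorname{diag}\big(e^{\mathrm i\epsilon\xi_x}\big)\,(\mathcal U_1\otimes\cdots\otimes\mathcal U_L).$$

The $\mathcal U_l$ are independent CUE($N$) matrices. The $M$ variables $\xi_x$ are i.i.d. and independent of them. Their law is fixed, with mean zero, variance $\sigma^2>0$, and finite moments of all orders.

Write $\mathcal U_l=v^{(l)}\operatorname{diag}(e^{\mathrm i\vartheta^{(l)}_k})v^{(l)*}$, with the eigenphases in random order and $v^{(l)}$ Haar distributed and independent of them. The non-interacting eigenstates $|\alpha\rangle$ carry *labels* $\alpha\in\{1,\dots,N\}^L$ and have eigenphases $\vartheta_\alpha=\sum_l\vartheta^{(l)}_{\alpha_l}$.

We study three quantities. The first is the point process $\Xi_L$ of unfolded eigenphases $M\varphi/2\pi$ of $\mathcal U$, with $\varphi\in[-\pi,\pi)$. It has intensity one, because the law of $\mathcal U$ is invariant under multiplication by a phase. The other two are the integrated form factor and the survival probability,

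$$\mathcal C(\tau)=\frac1{M^2}\sum_{1\le t\le\tau M}\mathbb E|\operatorname{tr}\mathcal U^t|^2,\qquad 
\mathcal P(\tau)=\frac1{\tau M^2}\sum_{t\ge1}e^{-t/\tau M}\sum_\alpha\mathbb E|\langle\alpha|\mathcal U^t|\alpha\rangle|^2 .$$

The critical exponent is defined from a single subsystem by

$$Y^{(l)}_{ik}=N\sum_{x=1}^N|v^{(l)}_{xi}|^2|v^{(l)}_{xk}|^2,\qquad 
\gamma_N=-N\,\mathbb E\ln\Big\|\Big(\tfrac1N\sqrt{Y^{(1)}_{ik}}\Big)_{i,k=1}^N\Big\|,\tag{2}$$

where $\|\cdot\|$ is the operator norm.

**Theorem.** *For every $A\ge1$ there is $N_0$ with the following property. Fix $N\ge N_0$ and $\gamma\in[-A,A]$, choose $\epsilon$ so that $\Gamma=e^{\gamma L/N}$, and let $L\to\infty$.*

*(a) If $\gamma<\gamma_N$, then $\Xi_L$ converges in law to the Poisson process of intensity one. For every $\tau>0$, $\mathcal C(\tau)\to\tau$ and $\mathcal P(\tau)\to1$.*

*(b) If $\gamma>\gamma_N$, then $\Xi_L$ converges in law to the determinantal process with kernel $\frac{\sin\pi(x-y)}{\pi(x-y)}$. For every $\tau>0$, $\mathcal C(\tau)\to\int_0^\tau\min\{s,1\}\,ds$ and $\mathcal P(\tau)\to0$.*

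*Moreover, $\gamma_N=\gamma_*+O(N^{-1/2}\ln N)$, where $\gamma_*=\frac{13}8-\sqrt2=0.21078\ldots$*

For $0<\gamma<\gamma_N$, Eq. (1) predicts the ramp, whereas the time-averaged form factor tends to $1$. No other function of $\Gamma$ and $\tau$ can replace Eq. (1) either. For $\gamma_N/2<\gamma<\gamma_N$, the systems with parameters $(2L,\gamma)$ and $(L,2\gamma)$ have the same $\Gamma$ and lie in different phases.

## III. Statistics of the Interaction

In this section we describe the variances of the matrix elements. The natural large parameter is

$$\mathcal N=e^{L/N}.$$

We call a number *negligible* if for every $D$ there is $N_1$ such that, for each $N\ge N_1$, it is at most $\mathcal N^{-D}$ in modulus for all large $L$. An event is negligible if its probability is. We write $X\prec X'$ if $\{|X|>\mathcal N^\varepsilon X'\}$ is negligible for every $\varepsilon>0$.

Here $N_1$ may depend on $A$ and on fixed auxiliary exponents, but not on $\gamma$, spectral parameters or test functions. The threshold for $L$ may depend on everything. For example, $e^{-L/100}$ is negligible, while $L\prec1$ and $e^{LN^{-3/2}}\prec1$. A union of $\mathcal N^C$ uniformly negligible events is negligible. The final conclusions need only finitely many pairs $(\varepsilon,D)$, which determines $N_0$.

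Kernels on labels act on $L^2(d\alpha)$, where $d\alpha$ is the uniform probability measure. Powers of kernels are pointwise, and $*$ denotes composition. Set

$$Y(\alpha,\beta)=\prod_lY^{(l)}_{\alpha_l\beta_l},\qquad J=\frac\Gamma{2\pi}Y^{1/2},\qquad\rho=\|J\|.$$

In units of the level spacing, the interaction is $V=\frac{M\epsilon}{2\pi}\operatorname{diag}(\xi_x)$. Given $v=(v^{(l)})_l$, the matrix element $V_{\alpha\beta}=\langle\alpha|V|\beta\rangle$ has variance $J(\alpha,\beta)^2$.

**Lemma 1.** *Attach independent uniform labels to the vertices of a fixed finite simple graph, and let $Y_e$ be the value of $Y$ on the edge $e$. For fixed $R$ and large $N$, uniformly in complex $|s_e|\le R$,*

$$\mathbb E\prod_eY_e^{s_e}=\Big[1+\frac1N\sum_e\Psi(s_e)+O(N^{-3/2})\Big]^L,\qquad \Psi(s)=2^s-1-s+\frac{s(s-1)}2 .$$

The proof is in App. A. Note that $\Psi(1/2)=-\gamma_*$ and that $0<\Psi''\le2$ on $[0,1]$.

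The case $L=1$ gives the expansion of $\gamma_N$. The fourth power of the norm in Eq. (2) is at most the trace of the fourth power of the matrix. Jensen's inequality and the lemma for a four-cycle give $\gamma_N\ge\gamma_*-O(N^{-1/2})$.

Conversely, the norm is at least $X=N^{-2}\sum_{ik}\sqrt{Y_{ik}}\in[N^{-1/2},1]$. The lemma for one edge and for two disjoint edges gives $\mathbb EX=1-\gamma_*/N+O(N^{-3/2})$ and $\mathbb E(X-1)^2=O(N^{-3/2})$. The upper bound on $\gamma_N$ follows from $\ln X\ge X-1-C(X-1)^2\ln N$.

Finally, $\ln\|Y^{1/2}\|$ is a sum of $L$ bounded i.i.d. terms. Hence the event

$$\Omega=\big\{\big|\ln\|Y^{1/2}\|+\gamma_NL/N\big|\le L^{2/3}\big\}$$

has probability tending to one. On it, $\rho=\mathcal N^{\gamma-\gamma_N}e^{o(L)}$. The two phases thus correspond to $\rho\to0$ and $\rho\to\infty$.

## IV. Effective Model

We now keep only about $n=\lceil\mathcal N^{C_1}\rceil$ levels near eigenphase zero, where $C_1\ge10$ is a large constant depending only on $A$.

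The effective model has an *environment* consisting of $v$, a random probability measure $\nu$ on labels, and an integer $m$ independent of both, with $|m-n|\le n^{2/3}$. Given the environment, the levels $a=1,\dots,m$ receive independent labels $\alpha_a\sim\nu$ and independent energies $e_a$, uniform on $[-n/2,n/2]$. For a kernel $k$ we abbreviate $k_{ab}=k(\alpha_a,\alpha_b)$. Let $g$ be an independent GUE matrix with entries of variance one, and set

$$H_{aa}=e_a,\qquad H_{ab}=\bar J_{ab}\,g_{ab}\quad(a\ne b),\qquad\bar J=\min\{J,n^{1/10}\}.\tag{3}$$

For $z=E+\mathrm i\eta$ with $\eta>0$, define

$$G(z)=(H-z)^{-1},\qquad\mathcal R(z)=\frac{2\pi\mathrm i}M(\mathcal U-\zeta)^{-1},\qquad\zeta=\frac{1+\mathrm i\pi z/M}{1-\mathrm i\pi z/M}.$$

For matrices, $\|\cdot\|_p$ denotes the Schatten norm.

**Proposition 2.** *For large $N$ one can choose the environment, couple $H$ to $\mathcal U$, and identify the levels with distinct states $|\alpha\rangle$, so that:*

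*(i) $\mathbb E\|\mathcal R(z)-G(z)\|_2^4\to0$ for every fixed $z$.*

*(ii) For fixed $k$, the law of $(v,\alpha_1,\dots,\alpha_k)$ is at negligible total variation distance from the law with uniform labels, independent of each other and of $v$.*

This is proved in App. B. Applying (ii) with $k+2$ labels to a second moment shows that, for $|F|\le\mathcal N^C$ and every $D$,

$$\int F(v,\alpha,\alpha_1,\dots,\alpha_k)\,\big(\nu(d\alpha)-d\alpha\big)\prec\mathcal N^{-D}.\tag{4}$$

We condition on $m$ from now on. All estimates are uniform in it.

### A. Resolvent identities

We need a slightly larger class of matrices, $H_{ab}=e_a\delta_{ab}+\sqrt{S_{ab}}\,g_{ab}$. Off the diagonal, $S_{ab}$ is given by a symmetric kernel depending on $v$. On the diagonal it is a deterministic constant. We assume $0\le S_{ab}\le2n^{1/5}$ and allow a bounded number of levels to be removed.

Let $G^{(a)}$ be the resolvent with level $a$ removed, extended by zero. Let $h_a$ be column $a$ of $H$ without its diagonal entry, and let $\delta_a$ be the basis vector. Put

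$$u_a=\delta_a-G^{(a)}h_a,\quad\Sigma_a=\langle h_a,G^{(a)}h_a\rangle-\sqrt{S_{aa}}\,g_{aa},\quad y_a=\operatorname{Im}(z+\Sigma_a)=\eta\|u_a\|^2 .$$

None of these depends on $e_a$. We call $y_a$ the *width* of level $a$. The Schur complement formula gives

$$G_{aa}=\frac1{e_a-z-\Sigma_a},\qquad G=G^{(a)}+G_{aa}\,u_a(z)u_a(\bar z)^*,\qquad\|G-G^{(a)}\|_1\le\frac1\eta.\tag{5}$$

In particular, $\mu_a=\operatorname{Im}G_{aa}=y_a|G_{aa}|^2$ obeys $\mu_a\le1/y_a$ and

$$\int_{-n/2}^{n/2}\mu_a\,de_a=\pi_n(z+\Sigma_a)\le\pi,\qquad\pi_n(z):=\int_{-n/2}^{n/2}\operatorname{Im}\frac{dx}{x-z}.\tag{6}$$

Thus the mean density of eigenvalues is at most $m/n$, which is Wegner's estimate. We also use

$$|G(E+\mathrm i\eta)|\le C\int_\eta^\infty\operatorname{Im}G(E+\mathrm i\omega)\frac{d\omega}\omega,\tag{7}$$

where the range $\omega>n$ contributes at most $C/n$ in norm.

**Lemma 3.** *For $\eta$ bounded below, all moments of $\operatorname{Im}\operatorname{tr}G$ are bounded, $\operatorname{tr}|G|\prec1$, and $\Sigma_a\prec n^{1/5}$. For $|E|\le n/4$ and $\eta\ge1$,*

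$$\operatorname{Im}\operatorname{tr}G-\pi_n(z)\prec\eta^{-1/2}+n^{-1/4}.\tag{8}$$

*Proof.* We remove one level at a time, as in Stein's method for concentration [17]. Let $s=\sum_a\mu_a$, and let $s^{(a)}$ be its analogue for $G^{(a)}$. By Eqs. (5) and (6),

$$\mathbb Es^r\le\sum_a\mathbb E\,\mu_a(s^{(a)}+1/\eta)^{r-1}\le2\pi\,\mathbb E(s+2/\eta)^{r-1}.$$

This bounds all moments. Equation (7) then gives $\operatorname{tr}|G|\prec1$, and hence $\langle h_a,|G^{(a)}|h_a\rangle\prec n^{1/5}$.

For $X=s-\pi_n(z)$, write $\mathbb EX^{2r}=\sum_a\mathbb E(\mu_a-\pi_n(z)/m)X^{2r-1}$. In the last factor replace $s$ by $s^{(a)}$, and average over $e_a$. The average of $\mu_a-\pi_n(z)/m$ is $\prec n^{-4/3}$. Up to a negligible term this yields

$$\mathbb EX^{2r}\le n^{-1/4}\,\mathbb E(|X|+1/\eta)^{2r-1}+C_r\eta^{-1}\mathbb E(|X|+2/\eta)^{2r-2},$$

which implies Eq. (8). ∎

### B. Return to the Floquet operator

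Let $\mathcal F$ be the real span of the functions $\operatorname{Im}(x-z)^{-1}$. Let $\Xi$ be the Poisson process in case (a) and the sine process in case (b). The theorem follows from two claims about the model (3):

$$\operatorname{tr}f(H)\to\sum_{x\in\Xi}f(x)\quad\text{in law, for all }f\in\mathcal F,\tag{9}$$

$$\mathbb E\,\frac\eta{y_1(\mathrm i\eta)}\to1\ \text{ in case (a)},\qquad\mathbb E\,\frac\eta{y_1(\mathrm i\eta)}\to0\ \text{ in case (b)},\quad\text{for fixed }\eta>0.\tag{10}$$

Indeed, $\eta\|\mathcal R(z)\|_2^2$ is a linear statistic of $\Xi_L$ whose test function converges in $L^1$ to $\operatorname{Im}(x-z)^{-1}$. By Proposition 2 and Lemma 3, it differs from $\operatorname{Im}\operatorname{tr}G(z)$ by $o(1)$ in mean square. The space $\mathcal F$ is dense in $L^1$, and all intensities are bounded. So Eq. (9) gives the convergence of $\Xi_L$.

Next take $z=\mathrm i\eta$, so that $\zeta=e^{-2\pi\eta(1+o(1))/M}$ and $\mathcal R=\frac{2\pi\mathrm i}M\sum_{t\ge0}\zeta^t\mathcal U^{-t-1}$. Phase invariance gives

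$$\mathbb E\big(\eta\|\mathcal R\|_2^2\big)^2=(\pi^2+o(1))\Big[1+\frac2{M^2}\sum_{t\ge1}\zeta^{2t}\,\mathbb E|\operatorname{tr}\mathcal U^t|^2\Big].$$

By Eq. (9) and the moment bounds, this tends to $\pi^2[1+2\int_0^\infty e^{-4\pi\eta\tau}\kappa_\Xi(\tau)d\tau]$. Here $\kappa_\Xi=1$ for the Poisson process and $\kappa_\Xi=\min\{\tau,1\}$ for the sine process. The continuity theorem for Laplace transforms gives the limit of $\mathcal C$.

Finally, for $\eta=1/(4\pi\tau)$, the same expansion and Eq. (6) give

$$\mathcal P(\tau)=\frac\eta\pi\sum_\alpha\mathbb E|\mathcal R_{\alpha\alpha}|^2+o(1)=\frac\eta\pi\sum_a\mathbb E\frac{\mu_a}{y_a}+o(1)=\mathbb E\frac\eta{y_1}+o(1).$$

It remains to prove Eqs. (9) and (10). In Secs. V–VII we condition on $\Omega$. This affects only the environment and preserves negligibility.

## V. Poisson Phase

Let $\gamma<\gamma_N$, so that $\rho$ is exponentially small. We use a weighted version of the fractional moment method [18]. The weight $\phi=\sum_{k\ge0}(J/2\rho)^{*k}1$ satisfies

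$$\phi\ge1,\qquad\|\phi\|_2\le2,\qquad J\phi\le2\rho\phi,\qquad\phi(\alpha)\le1+\|J(\alpha,\cdot)\|_2/\rho .$$

By Lemma 1, its 30th moment is at most $\mathcal N^{C(A)}$. For large $C_1$, therefore, all $\phi_a=\phi(\alpha_a)$ are at most $n^{1/10}$ with probability tending to one.

Hoeffding's inequality and Eq. (4), applied to $\bar J\min\{\phi,n^{1/10}\}$, then give $\sum_{b\ne a}\bar J_{ab}\phi_b\le2m\rho\phi_a+2n^{4/5}$ for all $a$. Take $s=1-1/\ln n$, so that $x^s\le3(x+1/n)$ for $x\ge0$. With probability tending to one we also have $\max|g_{ab}|\le L$, and so

$$\frac{6\ln n}n\sum_{b\ne a}|H_{ab}|^s\phi_b\le q\,\phi_a\quad\text{for all }a,\qquad q=L^3(\rho+n^{-1/5})\to0 .$$

Condition on such a realization and average over the energies only. We claim that $\mathbb E\|G\delta_a\|^s\le12\,\phi_an^{-1}\ln n$ for every principal submatrix. This follows by induction on its size. The claim for the smaller matrix gives

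$$\mathbb E\|G^{(a)}h_a\|^s\le\sum_{b\ne a}|H_{ab}|^s\,\mathbb E\|G^{(a)}\delta_b\|^s\le2q\phi_a .$$

The average of $|G_{aa}|^s$ over $e_a$ is at most $6n^{-1}\ln n$. Since $G\delta_a=G_{aa}u_a$, the induction closes.

As $\phi_1$ is bounded in probability, $\|G^{(1)}(z)h_1\|\to0$ in probability for each fixed $z$. This proves Eq. (10). With $r=\operatorname{Re}\Sigma_1(\mathrm i)$, the resolvent identity and Eq. (5) also give

$$\Sigma_1(z)=r+o(1),\qquad\operatorname{tr}G-\operatorname{tr}G^{(1)}=(1+o(1))G_{11},$$

in probability. For $f\in\mathcal F$ it follows that $f(H)_{11}-f(e_1-r)\to0$ in $L^1(de_1)$. Likewise, $\operatorname{tr}f(H)-\operatorname{tr}f(H^{(1)})-f(e_1-r)\to0$ uniformly in $e_1$.

Let $\chi(u)=\mathbb Ee^{\mathrm iu\operatorname{tr}f(H)}$. Removing level $1$ changes $\chi$ by $o(1)$. Integrating over $e_1$, and using Eq. (6) and $r\prec n^{1/5}$, we obtain locally uniformly in $u$

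$$\chi'(u)=\mathrm im\,\mathbb E\big[f(H)_{11}e^{\mathrm iu\operatorname{tr}f(H)}\big]=\mathrm i\chi(u)\int fe^{\mathrm iuf}dx+o(1).$$

Hence $\chi(u)\to\exp\int(e^{\mathrm iuf}-1)dx$. This is Eq. (9) and completes part (a).

## VI. Delocalization above the Threshold

Let now $\gamma>\gamma_N$, and set $j=Y^{1/2}/\|Y^{1/2}\|$, so that $J=\rho j$. We consider the matrices of Sec. IV A with $S_{ab}\ge\bar J_{ab}^2/2$ for $a\ne b$. Since $\rho$ is exponentially large, for large $L$ they satisfy

$$S_{ab}\ge L^{10}\min\{j_{ab}^2,\mathcal N\}.\tag{11}$$

Our aim is to show that all widths are exponentially large.

### A. Growth of resonances

We first show that a substantial part of the density of states is spread over many levels. This step is responsible for the exact threshold.

**Lemma 4.** *For every $\delta>0$, outside a negligible event,*

$$\sum_b\min\{\mu_b(\mathrm i\eta),\mathcal N^{-0.19}\}\ge\mathcal N^{-\delta}\qquad\text{for all }\eta\in[\mathcal N^{0.001},\mathcal N].$$

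*Proof.* Fix $0<\varepsilon<\min\{\delta/5,10^{-4}\}$.

*Step 1: choice of a weight.* Lemma 1 for disjoint four-cycles gives $\|j^{2s}\|\prec\mathcal N^{2s\gamma_*+\Psi(s)}$. The exponent vanishes at $s=1/2$ and has derivative $0.4018\ldots$ there. Taking $s=0.49$ and $s=0.51$ shows that the parts of $j$ below $\mathcal N^{0.19}$ and above $\mathcal N^{0.21}$ have norm $o(1)$.

Since $\|j\|=1$, outside a negligible event there is $y\in[\mathcal N^{0.19},\mathcal N^{0.21}]$, depending on $v$, such that

$$k=j\,\mathbf 1(y\le j<2y)\quad\text{has norm}\quad\varrho\ge1/L .$$

Lemma 1 for complete bipartite graphs gives $\|j*j\|_{L^4}\prec1$. With Proposition 2(ii), it also gives $(j*j)_{bb'}\prec1$ for $b\ne b'$. A nonnegative normalized top eigenvector of $k$ therefore has $L^4$ norm at most $L^2\|j*j\|_{L^4}\prec1$.

Set this eigenvector to zero where it lies outside $[\mathcal N^{-\varepsilon},\mathcal N^\varepsilon]$. The resulting $\phi$ still has $\langle\phi,k\phi\rangle\ge\varrho/2$. Next remove, one at a time, labels at which $k\phi<\varrho\phi/8$. Removing $\beta$ lowers the quadratic form by at most $\varrho\phi(\beta)^2/4M$, so the total loss is at most $\varrho/4$. We end with

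$$\phi\in\{0\}\cup[\mathcal N^{-\varepsilon},\mathcal N^\varepsilon],\qquad\|\phi\|_2^2\ge\tfrac14,\qquad k\phi\ge\frac\phi{8L}.$$

*Step 2: adding a level.* Put $y'=L^5y$ and

$$\tilde\mu_b=\min\{\mu_b,1/y'\}\mathbf 1(\phi_b>0),\qquad F=\sum_b\phi_b\tilde\mu_b .$$

By Eq. (5), $|F-F^{(a)}|\le\Delta:=\mathcal N^\varepsilon/\eta$. Let $\mathbb E_a$ average over the energy, the label and the Gaussian variables of level $a$. We suppress errors whose expectation is negligible.

The interval $|e_a-\operatorname{Re}\Sigma_a|\le\max\{y',y_a\}$ lies in the energy window by Lemma 3. Integrating over it gives

$$\int\min\{\mu_a,1/y'\}\,de_a\ge\min\{1,y_a/y'\}.$$

Given the label and $G^{(a)}$, the width is a Gaussian quadratic form, so

$$y_a=\eta+\bar y_a\sum_ip_i\mathsf e_i,\qquad\bar y_a=\sum_{b\ne a}S_{ab}\mu_b^{(a)},\tag{12}$$

with independent standard exponentials $\mathsf e_i$ and a probability vector $(p_i)$. By concavity, the mean of $\min\{1,y_a/y'\}$ is at least its value for a single exponential. This is at least $\frac12\min\{1,\bar y_a/y'\}$.

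By Eq. (11), $\bar y_a/y'\ge X:=\frac14L^5\sum_bk_{ab}\tilde\mu_b^{(a)}$. Each summand of $X$ is at most $1/2$. Hence $\min\{1,X\}\ge X-X^2$ is at least $X/2$ minus the off-diagonal terms of $X^2$.

Now average over the label, using Eq. (4), Step 1, and $\sum_b\tilde\mu_b^{(a)}\le\mathcal N^\varepsilon F^{(a)}$. This gives

$$m\,\mathbb E_a[\phi_a\tilde\mu_a]\ge\tfrac13\Big[\tfrac{L^4}{64}F^{(a)}-\mathcal N^{4\varepsilon}\big(F^{(a)}\big)^2\Big].\tag{13}$$

*Step 3: continuity.* Let $t=\mathcal N^{-4\varepsilon}$. The right side of Eq. (13) exceeds $100t$ when $F^{(a)}\in[t,4t]$. For an interval $\mathcal J\subset[t,4t]$, let $\mathcal J'$ and $\mathcal J''$ be obtained by moving its endpoints inward by $\Delta$ and $2\Delta$. Up to a negligible term,

$$4t\,\mathbb P(F\in\mathcal J)\ge\sum_a\mathbb E\big[\phi_a\tilde\mu_a\mathbf 1(F^{(a)}\in\mathcal J')\big]\ge100t\,\mathbb P(F\in\mathcal J'').$$

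Since $2L\Delta\le t$, we can iterate $L$ times. Thus $\{F\in[2t,3t]\}$ is negligible for each $\eta$.

At $\eta=\mathcal N$ we have $y_a\ge y'$. The left side of Eq. (13) is then at least $\frac12\int\phi\,d\alpha\ge100t$, whatever the value of $F^{(a)}$. The same iteration with half-lines shows that $\{F\le3t\}$ is negligible there.

Finally, $F$ is Lipschitz in $\eta$ with constant at most $n^2$. A union bound over a fine grid shows that $F>3t$ throughout the range. The sum in the lemma is at least $\mathcal N^{-\varepsilon}F$. ∎

### B. A sparse kernel that acts as a constant

Whether two levels are strongly coupled is correlated with their labels. An average over the strongly coupled partners of a level is therefore biased. We remove the bias by a signed combination of tilted kernels, obtained by Richardson extrapolation.

**Lemma 5.** *Let $c=10^{-8}$, and let $(p,q)=(0.18,0.155)$ or $(0.14,0.1)$. There is a real symmetric kernel $\mathcal K$, depending on $v$, with*

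$$|\mathcal K|\le\mathcal N^{p-0.01},\qquad\mathcal N^q|\mathcal K|\le\min\{j^2,\mathcal N\}.\tag{14}$$

*For every random vector $w$ that is independent of $\alpha_a$ given the environment and the other labels,*

$$\sum_{b\ne a}(1-\mathcal K_{ab})w_b\prec\mathcal N^{-c}\big(\|w\|_1+\mathcal N^p\|w\|_\infty\big).\tag{15}$$

*Proof.* In this proof expectations are taken without conditioning on $\Omega$. Take $s=0.45$ in the first case and $s=0.4$ in the second. Set $\theta=10^{-4}$, and for complex $r$ let $\mathcal K_r=Y^r\mathcal N^{-\Psi(r)}$. Note that $\mathcal K_0=1$.

*Step 1: extrapolation.* By Lemma 1 we can choose $R=R_N\to\infty$ so slowly that $\mathbb E\operatorname{tr}(\mathcal K_{r_1}*\cdots*\mathcal K_{r_4})$ is analytic and bounded by $\mathcal N$ for $|r_i|\le R$. Put

$$d=\Big\lceil\frac L{N\sqrt{\ln R}}\Big\rceil,\qquad s_i=s+\frac{\theta i}d,\qquad c_i=\prod_{k\ne i}\frac{s_k}{s_k-s_i}\qquad(0\le i\le d).$$

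Then $\sum_i|c_i|\le(2d/\theta)^d/d!\le(2e/\theta)^d\prec1$. The functional $f\mapsto f(0)-\sum_ic_if(s_i)$ annihilates polynomials of degree at most $d$. For $\mathcal D^0=1-\sum_ic_i\mathcal K_{s_i}$, Cauchy's estimate in one of the four variables gives

$$\mathbb E\|\mathcal D^0\|^4\le\mathbb E\operatorname{tr}(\mathcal D^0)^{*4}\le\mathcal N\big(1+(2e/\theta)^d\big)^4R^{-d}.\tag{16}$$

This is negligible, since $R^{-d}\le\mathcal N^{-\sqrt{\ln R}}$.

*Step 2: truncation.* Let $\mathcal G$ be the set of pairs with $|\log_{\mathcal N}Y-\Psi'(s)|\le6\theta$, and define $\mathcal K=\mathbf 1_{\mathcal G}\sum_ic_i\mathcal K_{s_i}$. With $I=s\Psi'(s)-\Psi(s)$, convexity gives $|\mathcal K|\le\mathcal N^{I+7\theta}$. On $\Omega$, pairs in $\mathcal G$ have $j^2\ge\mathcal N^{2\gamma_*+\Psi'(s)-7\theta}$. Equation (14) follows from these values:

| $s$ | $I$ | $2\gamma_*+\Psi'(s)-I$ |
|---|---|---|
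| $0.45$ | $0.1613$ | $0.1571$ |
| $0.40$ | $0.1263$ | $0.1098$ |

Since $\Psi''\le2$, outside $\mathcal G$ we have $\mathcal K_{s_i}\le\mathcal N^{-2\theta^2}(\mathcal K_{s_i+\theta}+\mathcal K_{s_i-\theta})$. Hence $\mathcal D=1-\mathcal K$ satisfies

$$|\mathcal D-\mathcal D^0|\le\mathcal N^{-2c}\sum_{i,\pm}|c_i|\mathcal K_{s_i\pm\theta}.\tag{17}$$

*Step 3: moments.* For every fixed simple graph and integers $k_e\ge1$, we claim

$$\mathbb E\prod_e\mathcal D_e^{k_e}\prec\prod_e\mathcal N^{-ck_e+p(k_e-1)}.\tag{18}$$

By Proposition 2(ii), it suffices to consider uniform labels. On edges with $k_e=1$, split $\mathcal D=\mathcal D^0+(\mathcal D-\mathcal D^0)$.

Suppose a term contains a factor $\mathcal D^0(\alpha,\beta)$. As the graph is simple, the remaining factors form a product of a function not depending on $\beta$ and a function not depending on $\alpha$. Their fourth moments are at most $\mathcal N^C$ by Lemma 1. The term is thus negligible by Eq. (16).

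In the one remaining term, use Eq. (17) on the edges with $k_e=1$. On the others use

$$|\mathcal D|^k\le(2\mathcal N^{p-0.01})^{k-1}\Big(1+\sum_i|c_i|\mathcal K_{s_i}\Big).$$

Lemma 1 gives $\mathbb E\prod_e(\mathcal K_{r_e})_e\prec1$ uniformly for $r_e\in[0,1]$, which proves Eq. (18).

Apply Eq. (18) to complete bipartite graphs. It bounds all even moments of the following integral, so for distinct levels $b_i$,

$$\int\prod_i\mathcal D(\alpha,\alpha_{b_i})^{k_i}\,\nu(d\alpha)\prec\prod_i\mathcal N^{-ck_i+p(k_i-1)}.$$

Expand the $2r$-th moment, over $\alpha_a$, of the sum in Eq. (15), and group coinciding indices. Since $\mathcal N^{p(k-1)}\sum_b|w_b|^k\le(\|w\|_1+\mathcal N^p\|w\|_\infty)^k$, Markov's inequality gives Eq. (15). ∎

### C. All widths are large

**Lemma 6.** *Outside a negligible event, $y_a(\mathrm i\eta)\ge\mathcal N^{0.15}$ for all $a$ and all $\eta\ge1$. For $z$ in a compact subset of $\mathbb C\setminus\mathbb R$,*

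$$|G(z)|_{bb}\prec\mathcal N^{-0.15},\qquad|G_{ba}(z)|^2\prec\mathcal N^{-0.15}\mu_a(\mathrm i).\tag{19}$$

*Proof.* Fix $\eta\in[\mathcal N^{0.001},\mathcal N]$. Let $\mathcal A=\operatorname{Im}G^{(a)}(\mathrm i\eta)$ and $\chi_b=\min\{1,\mathcal N^{-0.19}/\mathcal A_{bb}\}$. Draw independent complex Gaussian vectors $\omega_1,\dots,\omega_L$ with covariance $\mathcal A$, conditionally independent of level $a$.

For $w_b=\chi_b\overline{\omega_i(b)}\omega_k(b)$ we have $\|w\|_1\prec1$ and $\|w\|_\infty\prec\mathcal N^{-0.19}$. Since $\|\mathcal A\|_2^2\le\operatorname{tr}\mathcal A/\eta$, the sum $\sum_bw_b$ differs from its mean by $\prec\eta^{-1/2}$. With the first kernel of Lemma 5,

$$\sum_b\mathcal K_{ab}\chi_b\overline{\omega_i(b)}\omega_k(b)-\delta_{ik}\sum_b\chi_b\mathcal A_{bb}\prec\mathcal N^{-c}.$$

By Lemma 4, $\sum_b\chi_b\mathcal A_{bb}\ge\mathcal N^{-c/2}$. Also $S_{ab}\ge\mathcal N^{0.155}\chi_b\mathcal K_{ab}$ by Eqs. (11) and (14). Thus, as a Gaussian vector in the variables $g_{ab}$, the vector $(\langle\omega_i,h_a\rangle)_{i\le L}$ has covariance at least $\mathcal N^{0.154}$ times the identity. Bounding its density gives

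$$\max_i|\langle\omega_i,h_a\rangle|^2\ge\tfrac12\mathcal N^{0.154}$$

except with probability $2^{-L}$.

Conditioning on $h_a$ instead gives $|\langle\omega_i,h_a\rangle|^2\prec\langle h_a,\mathcal Ah_a\rangle\le y_a$. Hence $y_a(\mathrm i\eta)\ge\mathcal N^{0.153}$. Apply this at dyadic $\eta$. The first assertion follows because $y_a(\mathrm i\eta)/\eta$ is decreasing and at least one.

Equation (7) now gives the first bound in Eq. (19). For the second, write $\mu_a,y_a$ for the values at $\mathrm i$. The spectral theorem gives

$$\|u_a(z)\|^2\asymp y_a,\qquad\|G(z)\delta_a\|^2\asymp\mu_a,\qquad|G_{aa}(z)|^2\asymp\mu_a/y_a .\tag{20}$$

From $|G_{ba}|^2\le|G|_{bb}|G|_{aa}$ we obtain $|u_a(b)|^2\mu_a/y_a\prec\mathcal N^{-0.15}|G|_{aa}$. Integrate this over $e_a$. By Eqs. (6), (7) and Lemma 3, we have $\int|G|_{aa}de_a\le C\ln n$, and $\int\mu_a\,de_a\ge1$ outside a negligible event. Therefore $|u_a(b)|^2\prec\mathcal N^{-0.15}y_a$, which is the claim by Eq. (20). ∎

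Lemma 6 and Eq. (20) prove Eq. (10) in case (b).

## VII. Universality of the Spectral Correlations

In this section we exchange a small part of the interaction for a GUE matrix. A comparison of variance profiles was used for band matrices in Ref. [19], where it rests on quantum unique ergodicity. Here Lemma 5 takes the place of that input.

Take the second kernel of Lemma 5. Set $\mathcal D_{ab}=1-\mathcal K_{ab}$ for $a\ne b$, and $\mathcal D_{aa}=1$. Let $H_u$ have variances

$$S_{ab}=\bar J_{ab}^2\mathbf 1(a\ne b)+u\mathcal D_{ab},\qquad0\le u\le T=\mathcal N^{c/2}.$$

By Eq. (14), $T|\mathcal K|\le\bar J^2/2$. So Sec. VI applies uniformly in $u$.

**Lemma 7.** *For $f\in\mathcal F$, $\ \mathbb Ee^{\mathrm i\operatorname{tr}f(H_T)}-\mathbb Ee^{\mathrm i\operatorname{tr}f(H_0)}\prec\mathcal N^{-c/2}$.*

*Proof.* Gaussian integration by parts shows that the derivative in $u$ equals $\frac12\mathbb E\sum_{ab}\mathcal D_{ab}\partial_{ab}\partial_{ba}e^{\mathrm i\operatorname{tr}f(H_u)}$. Let $\mathcal D_a=\operatorname{diag}(\mathcal D_{ab})_b$. The derivative is bounded by a finite combination of the sums

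$$\sum_a\mathbb E\big|(G(z)^2)_{aa}\operatorname{tr}(\mathcal D_aG(z))\big|,\qquad\sum_a\mathbb E\big|(G(z)^2\mathcal D_aG(z')^2)_{aa}\big|,\tag{21}$$

with fixed nonreal $z,z'$. By Cauchy's formula, we may drop the squares in the second sum if our bounds are locally uniform in $z,z'$.

Again write $\mu_a,y_a$ for the values at $\mathrm i$, and define

$$Z_a=|\langle u_a(\bar z),\mathcal D_au_a(z')\rangle|/y_a ,$$

with $z'=z$ for the first sum. By Eqs. (5) and (20), both summands in Eq. (21) are at most $C\mu_a(|\operatorname{tr}\mathcal D_aG^{(a)}|+Z_a)$. The bracket does not depend on $e_a$. By Eq. (6), it suffices to show that its expectation is $\prec\mathcal N^{-c}$. The bracket is bounded by a fixed power of $\mathcal N$, so negligible events may be ignored.

For the trace, apply Eq. (15) with $w_b=G^{(a)}_{bb}$, using Lemma 3 and Eq. (19).

The numerator of $Z_a$ is $|1+\langle h_a,Bh_a\rangle|$, where $B=G^{(a)}(z)\mathcal D_aG^{(a)}(z')$. Apply Eq. (15) to $w_k=G^{(a)}_{bk}(z)G^{(a)}_{kb'}(z')$. Equations (19) and (20) give

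$$B_{bb'}\prec\mathcal N^{-c}\big(\mu_b^{(a)}\mu_{b'}^{(a)}\big)^{1/2}.$$

The matrix $B$ does not depend on the Gaussian variables in $h_a$. Both the mean and the standard deviation of $\langle h_a,Bh_a\rangle$ are thus $\prec\mathcal N^{-c}\bar y_a$, and so is this Gaussian quadratic form itself. Convexity and Eq. (12) give, for the Gaussian average,

$$\mathbb E\frac{\bar y_a}{y_a}\le\mathbb E\frac{\bar y_a}{1+\bar y_a\mathsf e_1}\le1+\ln(1+\bar y_a)\prec1 .$$

Together with $y_a\ge\mathcal N^{0.15}$, this yields $\mathbb EZ_a\prec\mathcal N^{-c}$. Integration over $u$ finishes the proof. ∎

In law, $H_T=H'+\sqrt T\,g'$, where $g'$ is an independent GUE matrix with entries of variance one. The matrix $H'$ has diagonal $(e_a)$ and off-diagonal variances $\bar J^2-T\mathcal K\ge0$. We use the complex Hermitian case of the theorem of Landon, Sosoe and Yau [13, Theorem 2.2 and the remark following it].

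> Let $X$ be a deterministic Hermitian $m\times m$ matrix with $\|X\|\le m^C$ and normalized Stieltjes transform $\mathfrak s$. Suppose that $\operatorname{Im}\mathfrak s(E+\mathrm i\eta)$ is bounded above and below by positive constants for $|E|\le\ell_2$ and $\ell_1\le\eta\le10$. Suppose that, for some $\delta>0$, $m^{\delta-1}\le\ell_1\le m^{-\delta}$, $\ell_2\le m^{-\delta}$, and $m^\delta\ell_1\le t\le m^{-\delta}\ell_2^2$. Unfold the eigenvalues of $X+\sqrt{t/m}\,g'$ at zero by $m\rho_t(0)$, where $\rho_t$ is the free convolution of the spectral measure of $X$ with the semicircle law of variance $t$. Then their correlation functions converge vaguely to those of the sine process.

Take $X=H'/m$, $t=T/m$, $\ell_1=\sqrt T/m$ and $\ell_2=m^{-1/4}$. Then $\mathfrak s(z)=\operatorname{tr}(H'-mz)^{-1}$. By Eq. (8) and a grid argument, the hypotheses hold with probability tending to one.

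To identify the density, recall that the Stieltjes transform of $\rho_t$ at $z$ is $\mathfrak s(\omega)$, where $\omega=z+t\mathfrak s(\omega)$. This implies $t\operatorname{Im}\mathfrak s(\omega)\le\operatorname{Im}\omega$, and hence $|\omega-z|\le\sqrt t$. The ratio $\operatorname{Im}\mathfrak s(\omega)/\operatorname{Im}\omega$ decreases with the height of $\omega$ and exceeds $1/t$ at height $\ell_1$. So $\operatorname{Im}\omega>\ell_1$ as $z\to0$, and Eq. (8) gives $\rho_t(0)\to1$.

Thus the eigenvalues of $H_T$ converge to the sine process of intensity one. The bound on their mean density extends this to linear statistics with $f\in\mathcal F$. Lemma 7 then gives Eq. (9) and completes part (b). ∎

## VIII. Conclusions

For fixed large subsystem dimension and $L\to\infty$, the RMTE passes from Poisson to sine statistics at

$$\sigma\epsilon=N^{-L/2}e^{\gamma_NL/N+o(L)}.$$

The non-interacting eigenstates lose their stability on the Heisenberg time scale at the same point. The controlling quantity is the norm $\rho$, and $\Gamma/\rho$ grows like $e^{\gamma_NL/N}$. For the systems simulated in Ref. [3], $L/N\le0.4$ and $e^{\gamma_*L/N}<1.1$, which is consistent with the scaling observed there.

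The constant $N_0$ is not explicit, and small subsystems such as qubits are not covered. We have not treated the point $\gamma=\gamma_N$ or unbounded $\gamma$, which includes fixed $\epsilon$. The statements on the form factor concern time averages on the Heisenberg scale.

## Appendix A: Haar Averages

We prove Lemma 1. The subsystems are independent, so it suffices to take $L=1$. Realize a fixed number of columns of $v$ by orthonormalizing independent complex Gaussian vectors. Let $X_{xi}$ be the squared moduli of their entries, which are independent standard exponentials. In every $L^q$,

$$Y_{ii}=2+O(N^{-1/2}),\qquad Y_{ik}=1+\frac1N\sum_x(X_{xi}-1)(X_{xk}-1)+O(N^{-1})\quad(i\ne k).$$

Indeed, normalization alone produces these expansions. The orthogonalization coefficients are $O(N^{-1/2})$. To first order they multiply centered empirical averages, which are also $O(N^{-1/2})$.

Each fixed negative moment is bounded for large $N$. We have $Y_{ii}\ge1$. For $i\ne k$, consider the $\lceil N/2\rceil$ largest entries of column $i$, and let $\mathsf m$ be the smallest of their squared moduli. Project column $k$ onto the vectors supported there and orthogonal to column $i$. The squared norm $\mathsf b$ of the projection has law $\mathrm{Beta}(\lceil N/2\rceil-1,\lfloor N/2\rfloor)$, and $Y_{ik}\ge N\mathsf m\mathsf b$. Moreover, $N\mathsf m$ is a median of $N$ exponentials divided by their mean, and this median is below $t<1$ with probability at most $2^Nt^{N/2}$.

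For $i\ne k$ we have exactly $\mathbb EY_{ik}=N/(N+1)$. The expansion gives $\mathbb E(Y_{ik}-1)^2=1/N+O(N^{-3/2})$, and covariances $O(N^{-3/2})$ between different pairs. If all vertices of the graph have different indices, Taylor's formula therefore gives the expectation

$$1+\frac1N\sum_e\Big(-s_e+\frac{s_e(s_e-1)}2\Big)+O(N^{-3/2}).$$

A given pair of vertices, and no other, shares an index with probability $1/N+O(N^{-2})$. The conditional expectation is then $2^{s_e}+O(N^{-1/2})$ if the pair is an edge $e$, and $1+O(N^{-1/2})$ otherwise. All other coincidences have probability $O(N^{-2})$. Adding these contributions proves the lemma. ∎

## Appendix B: Derivation of the Effective Model

We prove Proposition 2. In expressions $C^L$, the constant does not depend on $N$, so $C^LM^{-\delta}$ is negligible for every $\delta>0$. The constant $C_0$ depends only on $A$ and is chosen before $C_1$.

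### 1. Non-interacting levels

Let $x_\alpha=\frac M\pi\tan(\vartheta_\alpha/2)$. Each $x_\alpha$ has the law of a Cauchy variable $x$ with density $M^{-1}(1+\pi^2x^2/M^2)^{-1}$.

**Lemma 8.** *For fixed $k$ and large $N$, there are numbers $\varepsilon_{\boldsymbol\alpha}$, indexed by $k$-tuples of distinct labels, with $\sum\varepsilon_{\boldsymbol\alpha}\le M^{-1/3}$ and*

$$\Big|\mathbb E\prod_if_i(x_{\alpha_i}+b_i)-\prod_i\mathbb Ef_i(x)\Big|\le\varepsilon_{\boldsymbol\alpha}$$

*whenever $|f_i|\le1$, $\mathbb E|f_i(x)|\le e^{2L}/M$ and $|b_i|\le M^{1/100}$.*

*Proof.* A shift changes the Cauchy density by a factor $1+O(M^{-0.99})$. By Hadamard's inequality, any set of at most $k$ eigenphases of one subsystem has joint density at most $1+k^2/N$ relative to the uniform law. This density is therefore within $2k^2/N$ of $1$ in $L^1$.

Call a tuple generic if its $k$ indices are all different in at least $L/2$ subsystems. By convolution, the density of $(\vartheta_{\alpha_i})_i$ is then uniformly within $(2k^2/N)^{L/2-1}$ of $1$. Generic tuples contribute at most $C^LM^{-1/2}$ in total.

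There are at most $C^LM^{k-1/2}$ other tuples. For each, the product of expectations is at most $C^LM^{-k}$. Let $r$ be the rank of the $\vartheta_{\alpha_i}$ as linear forms in the eigenphases. Linearly independent integer forms of independent uniform phases are independent and uniform. The expectation of the product is thus at most $C^LM^{-r}$, which settles $r=k$.

If $r<k$, each subsystem shows at most $r-1$ different indices. Otherwise the indicators of its index classes would span the column space of the coefficient matrix, and two rows in one class would be equal. So there are at most $C^LM^{r-1}$ such tuples, and they contribute at most $C^L/M$. ∎

### 2. Passage to a Hermitian matrix

The Marcinkiewicz–Zygmund inequality gives $\mathbb E[|V_{\alpha\beta}|^q\,|\,v]\le C_qJ(\alpha,\beta)^q$ for $q\ge2$. By App. A, the full expectation is at most $C_q^L$ for every pair. For $q\le30$, its average over pairs is at most $\mathcal N^{C_0}$. Hence, with probability at least $1-M^{-10}$,

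$$\max|\xi_x|\le M^{1/100},\qquad\max|V_{\alpha\beta}|\le M^{1/100}.$$

In this subsection and the next we work on that event. Its complement is harmless, since $\|\mathcal R\|_2^2\le CM$.

We use the Cayley transform $\mathsf c(X)=(1+\mathrm iX)(1-\mathrm iX)^{-1}$, as in the treatment of kicked systems in Ref. [20]. Let $X_0=\frac\pi M\operatorname{diag}(x_\alpha)$ and $X_1=\frac\pi MV$. Then $\|X_1\|\le M^{-0.48}$ and $\mathcal U=\mathsf c(X_1)\mathsf c(X_0)+O(M^{-1.44})$. Direct multiplication gives

$$\mathsf c(X_1)\mathsf c(X_0)-1=(1-\mathrm iX_1)^{-1}\big[\mathsf c(X_0+X_1)-1\big]\big[1-\mathrm iX_1(1-\mathrm iX_0)^{-1}\big].$$

The outer factors are $1+O(M^{-0.48})$. Also $|\zeta-1|$ and $1-|\zeta|$ are of order $1/M$. So $(\mathcal U-\zeta)^{-1}$ equals $(\mathsf c(X_0+X_1)-\zeta)^{-1}$ up to factors $1+O(M^{-0.4})$ on both sides.

Put $\mathsf H=\operatorname{diag}(x_\alpha)+V$ and $\mathsf G=(\mathsf H-z)^{-1}$. With $b=1-\mathrm i\pi z/M$, we have $\frac{2\pi\mathrm i}M(\mathsf c(X_0+X_1)-\zeta)^{-1}=b^2\mathsf G-\mathrm i\pi b/M$. Therefore

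$$\|\mathcal R-\mathsf G\|_2\le M^{-1/3}(1+\|\mathsf G\|_2).\tag{B1}$$

### 3. Restriction to an energy window

Let $e_\alpha=x_\alpha+V_{\alpha\alpha}$. Let $P$ project onto $|e_\alpha|\le n/2$, let $Q=1-P$, and let $Q_1$ project onto $|e_\alpha|>n^{0.01}$. With $V^\circ$ the off-diagonal part of $V$, set

$$W=\operatorname{diag}|e_\alpha-z|^{-1/2},\qquad\Phi=\operatorname{diag}\frac{e_\alpha-z}{|e_\alpha-z|},\qquad B=WV^\circ W .$$

Then $\mathsf G=WZW$ with $Z=(\Phi+B)^{-1}$. We claim

$$\begin{gathered}\mathbb E\|W\|_4^{16}+\mathbb E\|B\|_2^8\le\mathcal N^{C_0},\qquad\mathbb E\|Q_1BQ_1\|_4^4\le\mathcal N^{C_0}n^{-0.01},\\ \mathbb E\big[\|QW\|_4^4+\|QBQ\|_4^4+\|B\Phi^{-1}QB\|_2^2\big]\le\mathcal N^{C_0}/n .\end{gathered}\tag{B2}$$

To see this, expand the norms and condition on $V$. By Lemma 8, the $e_\alpha$ may be replaced by independent copies of $x$, at a cost $O(M^{0.08-1/3})$. Each distinct label then contributes a factor $O(\ln M/M)$.

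A label in $Q$ that is visited twice contributes $O(1/nM)$, and similarly for $Q_1$. In the last norm, a label in $Q$ that is visited once also contributes $O(1/nM)$. This follows from the symmetry of the Cauchy law, applied to $\mathbf 1(|x|>n/2)/(x-z)$. Products of entries of $V$ are bounded by Hölder's inequality and the averaged moments above.

Only the four-cycles with four distinct labels in $\|QBQ\|_4^4$ and $\|Q_1BQ_1\|_4^4$ remain. They have a common factor $O((\ln M/M)^4)$, which multiplies $\operatorname{tr}V^4+O(M^{3.04})=O(M^{3.08})$. This is negligible, and Eq. (B2) follows.

By Markov's inequality, except with probability $C\mathcal N^{C_0}n^{-0.01}$,

$$\|B\|,\|W\|_4\le n^{0.01},\qquad\|Q_1BQ_1\|\le\tfrac12,\qquad\|QW\|_4,\|QBQ\|,\|B\Phi^{-1}QB\|\le n^{-0.2}.$$

Suppose $(\Phi+B)u=f$. The imaginary part of $\langle u,f\rangle$ gives $\|(1-Q_1)u\|^2\le Cn^{0.01}\|u\|\|f\|$. The $Q_1$ component of the equation gives $\|Q_1u\|\le2\|f\|+2\|B\|\|(1-Q_1)u\|$. Hence $\|Z\|\le Cn^{0.03}$. The same bound holds for the inverse $Z_P$ of $P(\Phi+B)P$.

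Block inversion gives $PZP-Z_P=Z_P\Theta PZP$, where

$$\Theta=PBQ\,[Q(\Phi+B)Q]^{-1}QBP,\qquad\|\Theta\|\le\|B\Phi^{-1}QB\|+2\|B\|^2\|QBQ\|\le3n^{-0.18}.$$

The resolvent of $\mathsf H$ restricted to the window is $WZ_PW$, and

$$\|\mathsf G-WZ_PW\|_2\le\|W\|_4^2\|PZP-Z_P\|+2\|W\|_4\|QW\|_4\|Z\|\le Cn^{-0.1}.\tag{B3}$$

We also need a bound on the exceptional event. Removing from $B$ its eigenvalues of modulus above $1/2$ changes $\mathsf H$ by a Hermitian matrix of rank at most $4\|B\|_2^2$. Hence $\|\mathsf G\|_2\le2\|W\|_4^2+4\|B\|_2/\eta$, and

$$\mathbb E\|\mathcal R\|_2^8\le C\mathcal N^{C_0}.\tag{B4}$$

### 4. Gaussian matrix elements

Given $v$, let $\hat V$ be a centered Hermitian Gaussian matrix, independent of the eigenphases. Its entries above the diagonal are independent and circular, with variances $J(\alpha,\beta)^2$. Its diagonal is independent of them, with covariance $J(\alpha,\beta)^2$. Put $\hat e_\alpha=x_\alpha+\hat V_{\alpha\alpha}$.

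Let $\mathcal I=\{\alpha:|x_\alpha|\le e^L\}$. Outside a negligible event, $|\mathcal I|\le e^{2L}$. Since $\mathbb EV_{\alpha\alpha}^2\le\Gamma^22^L$, the expected number of labels outside $\mathcal I$ with $|e_\alpha|\le n/2$ is at most $4n\Gamma^22^Le^{-2L}$. This is negligible, and the same holds for $\hat e_\alpha$.

We couple the restrictions of $V$ and $\hat V$ to $\mathcal I$, given $v$ and the eigenphases. Yurinskii's coupling [21] states the following. A sum of independent centered vectors in $\mathbb R^k$, whose third absolute moments add up to $\beta$, can be placed within $3\delta$ of a Gaussian vector with the same covariance. The failure probability is at most $Cb(1+|\ln b|/k)$, where $b=\beta k\delta^{-3}$.

Here the summands are $\frac{M\epsilon}{2\pi}\xi_x(\langle\alpha|x\rangle\langle x|\beta\rangle)_{\alpha,\beta\in\mathcal I}$. Since $\mathbb E|\langle x|\alpha\rangle|^6\le6^L/M^3$, the sum of their third moments has expectation at most $C^LM^{-1/2}$. We may therefore take $\delta=e^{-L}$, with negligible failure probability.

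The covariances of $V_{\alpha\beta},V_{\alpha'\beta'}$ and of the corresponding entries of $\hat V$ agree when $\{\alpha,\alpha'\}=\{\beta,\beta'\}$ as multisets. Otherwise the second vanishes, and the first is $(\Gamma/2\pi)^2\prod_lt_l$, with factors of the form

$$t_l=N\sum_x\bar v_{xi}v_{xk}\bar v_{xi'}v_{xk'}.$$

We always have $\mathbb E|t_l|^2\le C$. If $\{i,i'\}\ne\{k,k'\}$, then $\mathbb E|t_l|^2\le C/N$. Indeed, the $N$ monomials with equal row indices have mean $O(N^{-4})$. The others have no leading Weingarten pairing, and their mean is $O(N^{-5})$ [22].

Sum over each pattern of coinciding labels and use Lemma 8. The squared Hilbert–Schmidt distance between the two covariance matrices on $\mathcal I$ then has expectation at most $C^LM^{-1/3}$. The inequality $\|\sqrt X-\sqrt{X'}\|_2^2\le\|X-X'\|_1$ for positive matrices [23] couples the two Gaussian vectors.

Altogether, $V$ and $\hat V$ differ on $\mathcal I$ by at most $4e^{-L}$ in Hilbert–Schmidt norm, outside a negligible event. They also select the same window, because the $\hat e_\alpha$ have total intensity at most one.

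### 5. Independent energies and labels

The matrix $(|v^{(l)}_{xi}|^2)$ is doubly stochastic, so $(Y^{(l)}_{ik}-1)$ is positive semidefinite. Hence the matrix $Y$ dominates the matrix $Y'(\alpha,\beta)=\prod_l(Y^{(l)}_{\alpha_l\beta_l}-0.9)$ as a quadratic form.

For uniform indices and large $N$, App. A gives

$$\mathbb E(Y_{ik}-0.9)^2\le\tfrac1{50},\qquad\mathbb E\big[1.05/(Y_{ii}-0.9)\big]^{100}\le e^{-2}.$$

Apply Lemma 8 and Markov's inequality. Outside a negligible event, the off-diagonal part of $Y'$ on $\mathcal I$ has norm at most one, and its diagonal entries exceed $1.05^L$. The covariance of $(\hat e_\alpha)_{\alpha\in\mathcal I}$ is then at least $w^2$ times the identity, with $w=e^{L/100}$. So we can write

$$\hat e_\alpha=\tilde e_\alpha+w\,\omega_\alpha,\qquad\alpha\in\mathcal I,$$

with standard Gaussians $\omega_\alpha$ independent of each other and of $(v,\vartheta,\tilde e)$.

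Let $p_\alpha\le n/w$ be the probability, over $\omega_\alpha$, that $|\hat e_\alpha|\le n/2$. Set $p_\alpha=0$ if $\alpha\notin\mathcal I$, or if the bound on $|\mathcal I|$ or on the covariance fails. Put $p=\sum_\alpha p_\alpha$ and $\nu(\alpha)=p_\alpha/p$, with $\nu$ arbitrary if $p=0$. Lemma 8, applied to indicators of intervals, gives for distinct labels

$$\mathbb E[p_{\alpha_1}\cdots p_{\alpha_k}\,|\,v]\le(n/M)^k+\varepsilon_{\boldsymbol\alpha}.\tag{B5}$$

The number of all labels with $|\hat e_\alpha|\le n/2$ has mean $n$, up to a negligible error, and second moment $O(n^2)$. Thus $\mathbb Ep-n$ is negligible. By Eq. (B5) with $k=2$, so is $\mathbb E(p-n)^2$.

After discarding a negligible event, $k$ samples from $\nu$ are therefore distinct, and Eq. (B5) bounds their law by the uniform law plus a measure of negligible mass. This proves (ii).

Given $(v,\vartheta,\tilde e)$, the marked points $(\hat e_\alpha,\alpha)$ enter the window independently. They are within total variation distance $\sum p_\alpha^2\le np/w$ of a Poisson process with the same intensity. For $|\tilde e_\alpha|\le Lw$, the density of $\hat e_\alpha$ is constant on the window up to a factor $1+O(nL/w)$. The remaining labels have total intensity at most $e^{2L-L^2/3}$.

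The intensity is thus at negligible $L^1$ distance from $de\otimes\nu$. The Poisson process with that intensity consists of a Poisson($n$) number $m$ of independent levels, with uniform energies and labels drawn from $\nu$. The off-diagonal entries of $\hat V$ are conditionally independent of this selection.

Conditioning on $|m-n|\le n^{2/3}$ costs probability at most $n^{-1/3}$. Replacing $J$ by $\bar J$ costs at most $C\mathcal N^{C_0}/n$, by (ii) and the 30th moment of $J$. We have arrived at the model (3).

By Eqs. (B1) and (B3), $\|\mathcal R-G\|_2\to0$ uniformly outside an event of probability $C\mathcal N^{C_0}n^{-0.01}$. On that event we use the Cauchy–Schwarz inequality, Eq. (B4), and the moment bound of Lemma 3, whose proof does not rely on Proposition 2. The contribution to $\mathbb E\|\mathcal R-G\|_2^4$ is at most $C\mathcal N^{C_0}n^{-0.005}$. It tends to zero for $C_1>200C_0$, which proves (i). ∎
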